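# Efficient estimation of unnormalized models on an unknown sample space: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Self density-ratio matching estimates an unnormalized model as efficiently as maximum likelihood, at evaluation cost $O(n)$, when the baseline measure is a counting or Lebesgue measure. We determine how far this guarantee extends when the sample space is an unknown $d$-dimensional manifold of Hölder smoothness $\nu$, equipped with its volume measure. The threshold is
$$\nu_*=1+\frac{\sqrt5-1}{8}\,d .$$
For $\nu>\nu_*$, we construct a sampling-free estimator with evaluation cost $O(n)$ that is asymptotically equivalent to the maximum likelihood estimator that knows the manifold. For $\nu<\nu_*$, no estimator is uniformly $\sqrt n$-consistent, whatever its cost, and our estimator is minimax up to logarithms. The lower bound holds for every smooth model, in every neighborhood of every smooth closed hypersurface.

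## 1 Introduction

An unnormalized model $p(x;\theta)$ defines a distribution only together with a baseline measure $\mu$. Usually $\mu$ is known, and the difficulty with $\int p(x;\theta)\,d\mu(x)$ is computational. When the data obey unknown constraints, they lie on an unknown manifold, and the natural baseline is its volume measure. The normalizing constant must then be learned from the same sample as $\theta$.

Several methods are available for a known baseline. They include noise contrastive estimation (Gutmann and Hyvärinen, 2012) and score matching (Hyvärinen, 2005), which extends to known manifolds (Mardia et al., 2016). Building on Takenouchi and Kanamori (2017), Uehara et al. (2020) introduced the self density-ratio matching estimator (SDRME). It attains the variance of the maximum likelihood estimator (MLE) on discrete and Euclidean spaces, with $O(n)$ model evaluations and no auxiliary sampling. That variance cannot be improved. We ask instead how far the class of sample spaces can be enlarged.

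For unknown manifolds, the closest work is Divol (2022), which builds on Aamari and Levrard (2019). For integers $\nu\ge2$, it estimates the volume measure in Wasserstein distance at the nearly minimax rate $(\log n/n)^{\nu/d}$. This error is negligible in the likelihood equation when $\nu>d/2$. Berenfeld and Hoffmann (2021) and Tang and Yang (2023) study nonparametric estimation of the sampling density and distribution.

We show that much less smoothness is needed, and that the new requirement is sharp. Table 1 summarizes the comparison. For example, on manifolds with bounded curvature ($\nu=2$), efficiency is possible exactly when $d\le6$. For $\nu=3$, it is possible exactly when $d\le12$.

**Table 1.** Efficiency on an unknown sample space.

| Method | Guarantee |
|---|---|
| MLE with Divol's volume estimate | efficient if $\nu>d/2$ (integer $\nu\ge 2$) |
| Proposed, without the pair correction | efficient if $\nu>1+d/4$ |
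| Proposed | efficient if $\nu>\nu_*\approx1+0.1545\,d$ |
| Any estimator | not uniformly $\sqrt n$-consistent if $\nu<\nu_*$ |

Several ingredients are borrowed. Reciprocal weighting is due to Gelfand and Dey (1994). Delyon and Portier (2016) integrate faster than $n^{-1/2}$ from a random design. Second-order corrections go back to Bickel and Ritov (1988) and Robins et al. (2008). Shen et al. (2020) use close pairs in upper and lower bounds for variance estimation, and we recall the subtraction of a coarse fit before differencing from Dobriban et al. (2026). Enlarging a manifold by fine corrugations is the idea of Nash (1954).

## 2 Preliminaries

The sample space $\mathcal X\subset\mathbb R^{d_x}$ is a compact submanifold without boundary, of known dimension $d<d_x$, and $\mu$ is its volume measure. We observe an i.i.d. sample $x_1,\dots,x_n$ with $\mu$-density $q(x;\tau^*)$, where
$$q(x;\tau)=e^{-c}p(x;\theta),\qquad \tau=(c,\theta^\top)^\top .$$

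For $a>0$, $C^a$ is the Hölder space whose derivatives of order $\lceil a\rceil-1$ have exponent $a+1-\lceil a\rceil$. The $C^0$ norm is the supremum norm. For $\nu>1$, put
$$s=\nu-1,\qquad t=\frac sd,\qquad \gamma=\frac{4t(1+2t)}{1+4t}.$$
The exponent $\gamma$ increases with $t$. It equals $1/2$ when $16t^2+4t=1$, that is, when $\nu=\nu_*$. Appendix A lists the main notation.

### 2.1 Classes of sample spaces

Fix finitely many cylinders $O=B\times B'$, where $B$ and $B'$ are open balls in complementary orthogonal subspaces and $\dim B=d$. Fix functions $\chi_O\in C_c^\infty(O)$ that sum to one on a compact set $\mathcal K$, and a constant $L$.

The class $\mathcal M_\nu$ consists of the compact sets $\mathcal X\subset\mathcal K$ for which every $\mathcal X\cap O$ is a graph $\{(u,f(u)):u\in B\}$. Here $\|f\|_{C^\nu}\le L$, and $f$ takes values in the closed ball concentric with $B'$ of half its radius. This class is compact in the $C^1$ topology.

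We call a member *interior* if all its sufficiently small $C^\nu$ deformations are members. Every compact $C^\nu$ submanifold without boundary is interior to some such class.

**Assumption 1.** The parameter space $\Theta$ is compact, and $p$ is positive and $C^\infty$ on a neighborhood of $\mathbb R^{d_x}\times\Theta$. On each $\mathcal X\in\mathcal M_\nu$, the normalized model is identifiable and has nonsingular Fisher information $\mathfrak I_\theta$. The true parameter lies in a fixed closed ball $\Theta_0\subset\operatorname{int}\Theta$.

Upper bounds below are uniform over $\mathcal M_\nu\times\Theta_0$.

### 2.2 The oracle estimator

Let $\hat\theta_{\rm MLE}$ be the MLE computed with knowledge of $\mathcal X$. Together with its log normalizing constant, it is a root of
$$\Psi_n(\tau)=\frac1n\sum_{i=1}^n\nabla_\tau\log q(x_i;\tau)-\int\nabla_\tau q(x;\tau)\,d\mu(x).\tag{1}$$
Our aim is to imitate (1) without knowing $\mu$.

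## 3 Estimation with pair-corrected density ratios

For any weight $a$, the ratio $a(x_i)/q(x_i;\tau^*)$ has mean $\int a\,d\mu$. We construct a weight close to $\nabla_\tau q$ whose integral is almost known. We then estimate the remaining discrepancy from close pairs.

Take $n=2m$, split the sample in half, and set
$$b=\Big(\frac{\log^2n}{n}\Big)^{1/d},\qquad h^d=n^{-(2+4t)/(1+4t)},\qquad \epsilon=b^s .$$
We work in one cylinder, with coordinates $x=(u,y)$ and $\chi=\chi_O$. Let $B^\circ\Subset B$ be an open ball containing the projection of $\operatorname{supp}\chi$.

### 3.1 Construction of the weight

Choose $\varphi\in C_c^\infty(\mathbb R^d)$ such that the quasi-interpolant
$$\mathcal Sg(u)=\sum_{z\in b\mathbb Z^d}g(z)\,\varphi\{(u-z)/b\}$$
reproduces polynomials of degree at most $\lceil\nu\rceil$. In particular, $\int\mathcal Sg=b^d\sum_zg(z)$.

Choose, measurably, any $\tilde f$ with $\|\tilde f\|_{C^\nu}\le L$ that interpolates the first-half observations in $O$. On $B^\circ$, define
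$$\hat f=\mathcal S\tilde f,\qquad \hat A=\begin{pmatrix}I\\ \nabla\hat f\end{pmatrix},\qquad \hat J=\det(\hat A^\top\hat A)^{1/2},\qquad W=(\hat A^\top\hat A)^{-1}\nabla\hat f^\top .$$
The map
$$\Pi(u,y)=u+W(u)\{y-\hat f(u)\}$$
is an approximate orthogonal projection onto the fitted graph, expressed in its coordinate $u$. Let $J_\Pi=\det(\nabla\Pi\,\nabla\Pi^\top)^{1/2}$, and let $N$ be the orthogonal projector onto $\ker\nabla\Pi$. Put
$$\phi_\tau=\mathcal S\big[(\chi\nabla_\tau q)(\cdot,\hat f(\cdot);\tau)\,\hat J\big],\qquad a_\tau(x)=\phi_\tau(\Pi x)\,J_\Pi(x),$$
with $a_\tau=0$ outside $B^\circ\times B'$.

### 3.2 Correction by close pairs

Let $P(x)$ be the projector onto the true tangent space. Lemma 2 shows that
$$\int\phi_\tau\,du=\int a_\tau\Big(1-\frac12\|NP\|_F^2\Big)d\mu+O(\epsilon^4).\tag{2}$$
The matrix $P$ is unobserved, but a close pair approximately reveals one tangent direction.

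Let $K$ be a smooth radial function supported in the unit ball of $\mathbb R^{d_x}$, with $\int_{\mathbb R^d}K(z,0)z_1^2\,dz=1$. Define
$$\Delta(x,x')=\hat A(u)(u'-u)+\big(0,\ y'-\hat f(u')-y+\hat f(u)\big),$$
$$Q_h(x,x')=h^{-d-2}K\Big(\frac{x'-x}{h}\Big)\,|N(x)\Delta(x,x')|^2 .$$
Fix an integer $k>2s$ and put $Q=\sum_{l=1}^k(-1)^{l+1}\binom kl Q_{lh}$. The contribution of this cylinder is
$$\frac1m\sum_i\frac{a_\tau(x_i)}{q(x_i;\tau)}\Big\{1-\frac1{2(m-1)}\sum_{j\ne i}\frac{Q(x_i,x_j)}{q(x_j;\tau)}\Big\}-\int\phi_\tau\,du,\tag{3}$$
where the sums run over the second half. Sum (3) over the cylinders and average over the two orders of the halves. Call the result $\hat\Psi(\tau)$.

To select a root, let
$$\hat Z(\theta)=\sum_Ob^d\sum_{z\in b\mathbb Z^d}(\chi_Op)(z,\hat f(z);\theta)\,\hat J(z).$$
Let $\tilde\theta$ maximize $n^{-1}\sum_i\log p(x_i;\theta)-\log\hat Z(\theta)$. Our estimator $\hat\tau=(\hat c,\hat\theta)$ is the root of $\hat\Psi$ nearest to $\tilde\tau=(\log\hat Z(\tilde\theta),\tilde\theta)$. It takes an arbitrary value if this is undefined.

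One evaluation of $\hat\Psi$ involves the $n$ observations, $O(b^{-d})=o(n)$ grid points and $O_p(n^2h^d)=o_p(n)$ pairs. The geometric fit is done once and does not involve the model.

## 4 Theoretical investigation

Proofs are given in Appendix B.

### 4.1 Efficiency above the threshold

**Theorem 1 (Approximation of the oracle).** Under Assumption 1, for every $\nu>1$,
$$\hat\theta-\hat\theta_{\rm MLE}=O_p\big\{(\log n)^{4t}\,(n^{-\gamma}+n^{-1/2-t})\big\}.$$
In particular, if $\nu>\nu_*$, then $\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\mathfrak I_{\theta^*}^{-1})$.

Without the pair correction, the same proof gives the error $O_p(\epsilon^2+\epsilon n^{-1/2})$. This is the second row of Table 1.

### 4.2 Impossibility below the threshold

**Theorem 2 (Local lower bound).** Let $1<\nu\le\nu_*$, and let $p$ be any positive smooth model. Let $\mathcal X_0$ be a compact $C^\infty$ submanifold without boundary that has a smooth unit normal field. For every $C^\nu$ neighborhood $\mathcal U$ of $\mathcal X_0$ and every neighborhood $\mathcal V$ of $\theta_0\in\operatorname{int}\Theta$,
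$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{\mathcal X\in\mathcal U,\ \theta\in\mathcal V}\Pr\nolimits_{\mathcal X,\theta}\big\{|\bar\theta-\theta|\ge n^{-\gamma}(\log n)^{-11}\big\}\ge\frac12 .$$
The infimum is over all estimators, which may know $p$, $\mathcal X_0$ and $\theta_0$.

A unit normal field exists on every closed hypersurface, and whenever $d_x>2d$.

The proof offsets a change in $\theta$ by a change in the baseline measure. Corrugations of wavelength $h$ add relative volume of order $h^{2s}$. We tune them pointwise to cancel the likelihood ratio, so that only the roughly $n^2h^d$ close pairs can detect them. A coarser random deformation, with slopes of order $n^{-t}$, limits the information in each pair to $(h^sn^t)^4$. Balancing $n^2h^d(h^sn^t)^4=1$ gives $h^{2s}=n^{-\gamma}$.

The two theorems together give the following.

**Corollary 4.1 (Sharp threshold).** Suppose that Assumption 1 holds and that $\mathcal M_\nu$ has an interior member as in Theorem 2. If $\nu>\nu_*$, the oracle Fisher information is attainable uniformly. If $1<\nu<\nu_*$, the minimax rate in probability is $n^{-\gamma}$ up to logarithmic factors, and $\gamma<1/2$.

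## 5 Conclusion

Efficient, sampling-free estimation at linear evaluation cost extends to unknown sample spaces of smoothness above $1+(\sqrt5-1)d/8$. Below this value it fails for statistical reasons. We have not determined the exact logarithmic factors, nor efficiency at the single value $\nu=\nu_*$. The analysis also assumes that observations lie exactly on the manifold.

## References

- Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*
- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.
- Berenfeld, C. and Hoffmann, M. (2021). Density estimation on an unknown submanifold. arXiv:1910.08477.
- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A.*
- Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli.*
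- Divol, V. (2022). Measure estimation on manifolds: an optimal transport approach. arXiv:2102.07595.
- Dobriban, E., Mukherjee, R., Robins, J. and Wang, Z. (2026). Preprint on two-scale variance estimation in random-design regression (cited from memory).
- Gelfand, A. and Dey, D. (1994). Bayesian model choice: asymptotics and exact calculations. *JRSS B.*
- Gutmann, M. and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models. *JMLR.*
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR.*
- Mardia, K., Kent, J. and Laha, A. (2016). Score matching estimators for directional distributions. Preprint.
- Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. Math.*
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections.*
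- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. arXiv:1902.10822.
- Takenouchi, T. and Kanamori, T. (2017). Statistical inference with unnormalized discrete models and localized homogeneous divergences. *JMLR.*
- Tang, R. and Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifold under adversarial losses. arXiv:2202.09030.
- Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). Unified estimation framework for unnormalized models with statistical efficiency. arXiv:1901.07710.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $b,\ h$ | coarse and fine scales, redefined in B.2 |
| $R$ | $f-\hat f$ |
| $A,\ J$ | $\hat A,\ \hat J$ with $f$ in place of $\hat f$ |
| $\lesssim,\ \asymp$ | comparisons up to constants independent of $n$ |
| negligible | $O(n^{-j})$ for every fixed $j$ |
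| $\mathsf n_C$ | density of $\mathcal N(0,C)$ |

## Appendix B: Proofs of theorems

### B.1 Proof of Theorem 1

Local Taylor expansion and polynomial reproduction give the standard bounds
$$\|\mathcal Sg-g\|_\infty\lesssim b^a\|g\|_{C^a},\qquad \|\mathcal Sg\|_{C^{a'}}\lesssim b^{-(a'-a)_+}\|g\|_{C^a}\qquad(0<a\le\nu).\tag{4}$$

**Lemma 1.** With probability tending to one, on $B^\circ$ and for $0\le a\le\nu$,
$$\|R\|_{C^a}\lesssim b^{\nu-a},\qquad \|\nabla W\|_{C^a}\lesssim b^{-1-a}.$$

**Proof.** The design density is bounded below. Hence, with probability tending to one, the first-half design is $o(b)$-dense near $B^\circ$.

The Taylor polynomial $T$ of $\tilde f-f$ at a point $u$ is then $O(b^\nu)$ on an $o(b)$-net of the ball of radius $b$ around $u$. Markov's inequality for polynomials gives $\sup|T|\le Cb^\nu+o(1)\sup|T|$ on this ball. Thus $|\tilde f-f|\lesssim b^\nu$.

By (4), $\|R\|_\infty\lesssim b^\nu$ and $\|R\|_{C^\nu}\lesssim1$. Interpolation gives the first bound. The second follows from (4), because $W$ is a smooth function of $\nabla\hat f$. ∎

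We condition on the first half and on this event.

**Lemma 2.** Equation (2) holds. On $\mathcal X$, uniformly in bounded $\tau$,
$$a_\tau=\chi\nabla_\tau q+O(\epsilon),\qquad \int\phi_\tau\,du=\int\chi\nabla_\tau q\,d\mu+O(\epsilon),\tag{5}$$
and (5) also holds after one $\tau$-derivative. As functions of $u$, both $a_\tau$ and $N$ are bounded in $C^s$. Finally, for $x\in\operatorname{supp}a_\tau$,
$$|Q(x,x')|\lesssim\epsilon^2h^{-d}\,1\{|x-x'|\le kh\}.\tag{6}$$

**Proof.** On $\mathcal X$, differentiation gives
$$\nabla\Pi=(\hat A^\top\hat A)^{-1}\hat A^\top+(E,\,0),\qquad E=(\nabla W)R .$$
By Lemma 1, $\|E\|_\infty\lesssim\epsilon$ and
$$\|E\|_{C^s}\lesssim b^{-1-s}b^\nu+b^{-1}b\lesssim1 .$$
Thus $J_\Pi=\hat J^{-1}+O(\epsilon)$, both $N\hat A$ and $NA$ are $O(\epsilon)$, and $J_\Pi$ and $N$ are bounded in $C^s$. Since $\nabla R=O(\epsilon)$, (6) follows.

Put $\pi(u)=\Pi(u,f(u))$. Then $\pi=\mathrm{id}+O(b^\nu)$, and $\nabla\pi=\nabla\Pi\,A=I+O(\epsilon)$ is bounded in $C^s$. Together with (4), this proves (5) and the $C^s$ bound on $a_\tau$. It also shows that $\pi$ is injective on $B^\circ$, with image containing $\operatorname{supp}\phi_\tau$.

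Write $A=V(A^\top A)^{1/2}$, where $V$ has orthonormal columns. The polar decomposition of $\nabla\Pi$ gives
$$|\det\nabla\pi|=J_\Pi J\det(I-V^\top NV)^{1/2}=J_\Pi J\Big\{1-\frac12\|NP\|_F^2+O(\epsilon^4)\Big\}.$$
Changing variables by $\pi$ proves (2). ∎

The next lemma shows that integration doubles the smoothness available for bias reduction.

**Lemma 3.** Let $\mathbf b$ be a vector-valued $C^s$ function on a flat torus, let $|z|\le1$, and let $\Xi$ be smooth. Put
$$T_h\mathbf b(u)=\Big(\mathbf b(u),\ \mathbf b(u+hz),\ \int_0^1\mathbf b(u+rhz)\,dr\Big),\qquad H(h)=\int\Xi(T_h\mathbf b)\,du .$$
If $k>2s$, then
$$\Big|\sum_{l=0}^k(-1)^l\binom klH(lh)\Big|\lesssim h^{2s},$$
uniformly over bounded sets in $C^s$.

**Proof.** Let $\mathbf b_j$ be the Littlewood–Paley truncation at frequency $2^j$, and put $e_j=\mathbf b_{j+1}-\mathbf b_j$. Then $\|\nabla^i\mathbf b_j\|_\infty\lesssim2^{j(i-s)_+}$. The spectrum of $e_j$ lies in an annulus. Writing $\mathcal L$ for the Laplacian, we therefore have $e_j=\mathcal L^k\tilde e_j$ with $\|\nabla^i\tilde e_j\|_\infty\lesssim2^{j(i-2k-s)}$.

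Telescoping gives $H=\int\Xi(T_h\mathbf b_0)\,du+\sum_{j\ge0}H_j$. Since $T_h$ commutes with $\mathcal L$, integration by parts yields
$$H_j(h)=\int_0^1\!\!\int\mathcal L^k\big[\nabla\Xi\{T_h(\mathbf b_j+re_j)\}\big]\cdot T_h\tilde e_j\,du\,dr .$$
By the chain rule, a joint $(u,h)$-derivative of order $i>s$ of the bracket is $O(2^{j(i-s)})$. Here we use $\sum_l(i_l-s)_+\le i-s$ whenever $\sum_li_l=i$. Leibniz's rule then gives $|H_j^{(i)}|\lesssim2^{j(i-2s)}$ for $0\le i\le k$.

The $k$th difference of $H_j$ is thus $O(2^{-2js}\min\{1,(2^jh)^k\})$. These bounds sum to $O(h^{2s})$. The initial term contributes $O(h^k)$. ∎

**Proof of Theorem 1.** We first bound the bias. Let $a=a_{\tau^*}$, and let a bar denote the average over the segment from $u$ to $u+hz$. Then
$$\iint a(x)Q_h(x,x')\,d\mu\,d\mu=\int_{|z|\le1}\!\int a(u)J(u)J(u+hz)K(\bar Az)\,\big|N(u)\{\hat A(u)+\overline{A-\hat A}\}z\big|^2du\,dz .$$
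At $h=0$, the right side equals $\int a\|NP\|_F^2\,d\mu$, by the substitution $z\mapsto Az$ and the normalization of $K$.

Apply Lemma 3 to $\mathbf b=(a,J,N,A,\hat A)$, cut off outside a neighborhood of $\operatorname{supp}a$ and periodized. Together with (2), it shows that (3) has conditional mean $O(h^{2s}+\epsilon^4)$ at $\tau^*$.

We next bound the variance. By (6), the pair kernel has conditional means $O(\epsilon^2)$ and second moment $O(\epsilon^4h^{-d})$. The pair statistic therefore has variance $O(\epsilon^4/n+\epsilon^4/(n^2h^d))$. By (5), the average of $a/q-\chi\nabla_\tau\log q$ has variance $O(\epsilon^2/n)$.

Put $D=\hat\Psi-\Psi_n$. Since $\Psi_n(\tau^*)$ is centered on each half,
$$D(\tau^*)=O_p\Big(h^{2s}+\epsilon^4+\frac{\epsilon^2}{nh^{d/2}}+\frac{\epsilon}{\sqrt n}\Big),\qquad \sup_\tau\|\nabla_\tau D\|=O_p(\epsilon).\tag{7}$$
The second bound, over bounded $\tau$, follows from (5) and (6).

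The expected derivative of $\Psi_n$ at $\tau^*$ is $-\mathrm E(\nabla_\tau\log q\,\nabla_\tau\log q^\top)$. It is uniformly negative definite, by Assumption 1 and compactness. Hence, with probability tending to one, $-\hat\Psi$ is strongly monotone on a ball of fixed radius around $\tau^*$. Since $\hat\Psi(\tau^*)=o_p(1)$, Brouwer's theorem gives a root in this ball. It is unique there and consistent.

Also $\hat Z=\int p\,d\mu+O(\epsilon)$ uniformly in $\theta$, so $\tilde\tau$ is consistent and selects this root. Strong monotonicity and $\Psi_n(\hat\tau_{\rm MLE})=0$ now give
$$|\hat\tau-\hat\tau_{\rm MLE}|\lesssim|D(\hat\tau_{\rm MLE})|\le|D(\tau^*)|+O_p(\epsilon n^{-1/2}).$$
Finally, $h^{2s}=n^{-\gamma}$, $\epsilon^2/(nh^{d/2})=(\log n)^{4t}n^{-\gamma}$, and $\epsilon^4=o(n^{-\gamma})$. Substitution in (7) completes the proof. ∎

### B.2 Proof of Theorem 2

Notation introduced here is local to this subsection. Note that $t<1/4$. Put $\Lambda=\log n$ and choose powers of two $b,h$ with
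$$b^d\asymp n^{-1},\qquad h^d\asymp n^{-(2+4t)/(1+4t)}\Lambda^{-9}.$$
Set $\alpha=\Lambda^{-3}$, $\sigma=\alpha h^\nu$ and $\delta=\alpha^2h^{2s}$. For large $n$,
$$b^2\le h\le b,\qquad n^3h^{2d}\to0,\qquad n^2h^{d+2s}\le n^2h^d(h/b)^{4s}\lesssim\Lambda^{-9}.\tag{8}$$
Moreover, $\delta/(n^{-\gamma}\Lambda^{-11})\to\infty$. The hypotheses are $\theta_0$ and $\theta_1=\theta_0+\delta v$, for a small fixed $v\ne0$.

Let $e(u)$ be the unit normal field on $\mathcal X_0$. We identify $x=(u,y)$ with $u+ye(u)$, for $u\in\mathcal X_0$ and $|y|<y_0$. On this $(d+1)$-dimensional strip, $\partial_y$ is a unit vector orthogonal to the $u$-directions. Write its volume element as $J_0(x)\,du\,dy$, and put $\varpi(x)=p(x;\theta_0)J_0(x)$. Gradients are taken on the strip.

**The coarse field.** Let $\psi_0$ be smooth, equal to one on the ball of radius $\sqrt{d_x}+1$, and supported in the ball of radius $\sqrt{d_x}+2$. Define
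$$F(u)=\alpha\sum_{\substack{h\le\ell\le b\\ \ell\text{ dyadic}}}\ \sum_{z\in\ell\mathbb Z^{d_x}}\ell^\nu\,\psi_0\Big(\frac{u-z}\ell\Big)\,\zeta_{\ell,z}^\top\Big(1,\frac{u-z}\ell\Big).$$
Under a reference law $\mathbb P$, the finitely many relevant $\zeta_{\ell,z}$ are independent standard normal vectors conditioned on $|\zeta_{\ell,z}|\le\Lambda$. Then $\|F\|_{C^\nu}\lesssim\alpha\Lambda^2\to0$.

Write $g=\mathcal O(a)$ if $|\nabla^jg|\le C_j\,a\,h^{-j}$ for every $j\ge0$. In this notation, $\nabla F=\mathcal O(b^s)$.

**The fine field.** Let $\psi\ge0$ be smooth and radial, supported in the ball of radius $1/2$, with $\int\psi^2=1$. From independent white noises $W_1,W_2$ on $\mathbb R^{d_x}$, define
$$G_j(u)=(h/j)^{-d_x/2}\int\psi\{j(u-z)/h\}\,dW_j(z),\qquad j=1,2 .$$
These fields have unit variance and dependence range $h$. Their correlations $C_j$ are nonnegative, and $1-C_j\asymp(\varrho/h)^2$ at distance $\varrho\le h$.

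For an angle function $\beta(x)$, put
$$g=\sigma(G_1\cos\beta+G_2\sin\beta),\qquad \Phi(u,y)=y-F(u)-g(u,y).$$
The sample space will be $\{\Phi=0\}$. Because $g$ has constant variance, $\nabla g(x)$ is independent of $g(x)$. Its covariance is $\delta\Sigma$, where
$$\Sigma=\kappa(1+3\sin^2\beta)\Sigma_0(x)+ww^\top,\qquad w=h\nabla\beta .$$
Here $\kappa=\int(\partial_1\psi)^2$, and $\Sigma_0$ is smooth and equals the tangent projector of $\mathcal X_0$ at $y=0$.

Let $\langle\cdot\rangle$ be a positive smooth radial function that equals $|\cdot|$ outside the ball of radius $1/2$.

**Lemma 4 (Cancellation of the likelihood ratio).** If $y_0$ and $v$ are small, then for each $F$ and $i\in\{0,1\}$ there is $\beta=\mathcal O(1)$, with values in $[\pi/6,\pi/3]$, such that
$$p(x;\theta_i)\,\mathrm E_G\langle\nabla\Phi(x)\rangle=p(x;\theta_0)\,e^{\delta\omega_*}\,|\partial_y-\nabla F|\,\{1+O(n^{-2})\},\qquad \omega_*=\tfrac54\kappa d .\tag{9}$$
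The function $\beta(u,\cdot)$ depends on $F$ only through its derivatives at $u$. Changing $\nabla F$ by $\mathcal O(a)$ changes $\beta$ by $\mathcal O(a)$.

**Proof.** For standard normal $Z$ and small $\eta$, consider
$$\mathcal A(x,\delta,\eta,\beta,w)=\delta^{-1}\log\frac{\mathrm E\langle\partial_y-\eta-\sqrt\delta\,\Sigma^{1/2}Z\rangle}{|\partial_y-\eta|}.$$
By the heat equation, derivatives of this Gaussian expectation in its covariance are expectations of derivatives of $\langle\cdot\rangle$. Thus $\mathcal A$ is smooth up to $\delta=0$.

When $y,\delta,\eta,w$ vanish, $\mathcal A=\frac12\kappa d(1+3\sin^2\beta)$. At $\beta=\pi/4$, this equals $\omega_*$ and has nonzero derivative. The implicit function theorem solves $\mathcal A=\omega$, for $\omega$ near $\omega_*$, as
$$\beta=\Gamma(x,\delta,\omega,\eta,w),$$
where $\Gamma$ is smooth and even in $w$.

Take $\omega(x)=\omega_*-\delta^{-1}\log\{p(x;\theta_i)/p(x;\theta_0)\}$. It is close to $\omega_*$ and has bounded derivatives. Starting from $\beta^{(0)}=\pi/4$, iterate
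$$\beta^{(j+1)}=\Gamma(x,\delta,\omega(x),\nabla F,h\nabla\beta^{(j)}).$$
Induction gives $h\nabla\beta^{(j)}=\mathcal O(h+b^s)$. Since $\nabla_w\Gamma=0$ at $w=0$, a second induction gives
$$\beta^{(j+1)}-\beta^{(j)}=\mathcal O\{(h+b^s)^j\}.$$
Stop at a fixed $j$ with $(h+b^s)^j\le n^{-2}$. This proves (9). Locality and the Lipschitz property are preserved at each of the finitely many steps. ∎

**The random sample space.** Let $\mathcal E_u$ be the event that all ambient derivatives of $G_1,G_2$ of order $j\le\lceil\nu\rceil$ at $u$ have norm less than $\Lambda h^{-j}$. Put $\mathcal E=\bigcap_u\mathcal E_u$. Gaussian concentration on $O(h^{-d})$ cubes shows that $\Pr(\mathcal E^c)$ is negligible.

This remains true after conditioning on one or two values of $g$ whose Mahalanobis norm is $O(\Lambda^{2/3})$. Indeed, each scaled derivative then has conditional mean $O(\Lambda^{2/3})$, and Anderson's inequality controls the centered part.

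On $\mathcal E_u$ we have $|\nabla g(u,\cdot)|\le h^s$, and $\Phi(u,\cdot)$ has a unique zero $f(u)$. On $\mathcal E$, differentiating $f-F=g(u,f)$ gives
$$|\nabla^j(f-F)|\lesssim\sigma\Lambda h^{-j},\qquad j\le\lceil\nu\rceil.\tag{10}$$
Hence $\|f\|_{C^\nu}\to0$, and the graph of $f$ belongs to $\mathcal U$ for large $n$. The unnormalized density of $u$ on this graph is
$$\lambda(u)=p(x;\theta_i)J_0(x)\frac{|\nabla\Phi(x)|}{|\partial_y\Phi(x)|},\qquad x=(u,f(u)).$$

We use this definition on $\mathcal E_u$. Off $\mathcal E_u$, set $f(u)=F(u)$ and $\lambda(u)=\varpi(u,F(u))$. Then $(f(u),\lambda(u))$ depends only on the values and derivatives of $F,G_1,G_2$ at $u$. Since $b^{2s}\le h^s$, we always have
$$\lambda(u)=\varpi(u,f(u))\{1+O(h^s)\}=\varpi(u,F(u))\{1+O(h^s)\}.\tag{11}$$

We use the weighted Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4). Let $Z$ be a smooth Gaussian field from an open subset of $\mathbb R^j$ to $\mathbb R^j$, with nondegenerate values. Let $H$ be a bounded nonnegative continuous functional of $y$ and of a jointly Gaussian continuous field. Then
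$$\mathrm E\sum_{Z(y)=0}H(y)=\int p_{Z(y)}(0)\,\mathrm E\big[\,|\det\nabla Z(y)|\,H(y)\,\big|\,Z(y)=0\big]\,dy,\tag{12}$$
where $p_{Z(y)}$ is the density of $Z(y)$. Monotone convergence permits a factor $1_{\mathcal E}$ in $H$, because $\mathcal E$ is open.

**Lemma 5 (One point).** Given $F$, the measure $\mathrm E_G[\lambda(u);f(u)\in dy]$ is within $O(n^{-2})$ in total variation of
$$k_F(u,y)\,dy=e^{\delta\omega_*}\varpi(u,y)\,|\partial_y-\nabla F|\,\mathsf n_{\sigma^2}\{y-F(u)\}\,dy,$$
which does not depend on $i$.

**Proof.** Inserting $1_{\mathcal E}$ has a negligible effect. By (12), the resulting density is
$$p(x;\theta_i)J_0(x)\,\mathsf n_{\sigma^2}(y-F)\,\mathrm E[1_{\mathcal E}\langle\nabla\Phi\rangle\mid\Phi(x)=0].$$
The region $|y-F|>\sigma\Lambda^{2/3}$ has negligible mass. Elsewhere, the indicator can be removed with negligible error. Now use the independence of $g$ and $\nabla g$, followed by (9). ∎

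**Lemma 6 (A close pair).** Let $0<\varrho=|u_1-u_2|\le h$, let $\ell\in[h,b]$ be dyadic, and let $z\in\ell\mathbb Z^{d_x}$ be nearest to $u_1$. Fix all coefficients except $\zeta=\zeta_{\ell,z}$, which has its reference law. Put $r=(h/\ell)^s$. After normalization, the measures
$$\mathrm E_{\zeta,G}\big[\lambda(u_1)\lambda(u_2);\ (f(u_1),f(u_2))\in dy\big]$$
for $i=0$ and $i=1$ have squared Hellinger distance $O(r^4\Lambda^8)$.

**Proof.** We may assume $r\Lambda^2\le1$. Write $(F(u_1),F(u_2))^\top=F_0+M\zeta$. The bump equals one at both points. Thus, in sum and difference coordinates and as quadratic forms,
$$MM^\top\asymp\alpha^2\operatorname{diag}(\ell^{2\nu},\ \ell^{2s}\varrho^2).\tag{13}$$

Standardize by $\xi=(MM^\top)^{-1/2}(y-F_0)$. Rotate $\zeta$ into $(\zeta',\zeta'')$, where $\zeta'=(MM^\top)^{-1/2}M\zeta$. By (10) and (13), $|\xi-\zeta'|\lesssim r\Lambda$ on $\mathcal E$. Hence $|\xi|>\Lambda/2$ has negligible probability.

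Fix $|\xi|\le\Lambda/2$. Then $y$ is the pair of values of an admissible coarse field, so $|y_1-y_2|\le\varrho$. Put $\beta_j=\beta(u_j,y_j)$. One minus the correlation of $g(u_1,y_1)$ and $g(u_2,y_2)$ equals
$$1-\cos(\beta_1-\beta_2)+\cos\beta_1\cos\beta_2\,(1-C_1)+\sin\beta_1\sin\beta_2\,(1-C_2)\asymp(\varrho/h)^2.\tag{14}$$
Their covariance in sum and difference coordinates is therefore diagonal and comparable to $\alpha^2\operatorname{diag}(h^{2\nu},h^{2s}\varrho^2)$.

Denote the standardized covariance by $C(\xi,\zeta)$. All these matrices are comparable to one matrix $C_*$ with $\|C_*\|\lesssim r^2$. By (14), changing $\beta$ by $\mathcal O(a)$ changes $C$ by a factor $1+O(a)$ as a quadratic form.

By (12), the unweighted density of $\xi$ on $\mathcal E$ is
$$\{1+O(h^s)\}\int\mathsf n_{C(\xi,\zeta)}(\xi-\zeta')\,\Pr\{\mathcal E\mid\Phi(u_j,y_j)=0,\ j=1,2\}\,\mathbb P(d\zeta).$$
Up to negligible additive errors, we may restrict to $|C_*^{-1/2}(\xi-\zeta')|\le\Lambda^{2/3}$ and $|\zeta''|\le\Lambda/4$. On this region we may replace the conditional probability by one and $\mathbb P$ by the standard normal law.

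Here $|\xi-\zeta'|\lesssim r\Lambda^{2/3}$. Replacing $\zeta'$ by $\xi$ thus changes $\nabla F$, and hence $\beta$, by $\mathcal O(h^s)$. We may therefore freeze the covariance at $C(\xi,(\xi,\zeta''))$, at relative cost $O(h^s\Lambda^2)$. Moreover,
$$\mathsf n_I(\zeta')=\mathsf n_I(\xi)\{1+\xi^\top(\xi-\zeta')+O(r^2\Lambda^4)\}.$$
The linear term integrates to zero by symmetry. Since $h^s\le r^2$ by (8), the density is $\mathsf n_I(\xi)\{1+O(r^2\Lambda^4)\}$, up to a negligible error.

By (11), under either hypothesis the weighted measure is, up to negligible mass,
$$\{1+O(r^2\Lambda^4)\}\,\varpi(u_1,y_1)\,\varpi(u_2,y_2)\,\mathsf n_I(\xi)\,1\{|\xi|\le\Lambda/2\}\,d\xi .$$
Since $\varpi$ is bounded above and below, normalization proves the claim. ∎

**Proof of Theorem 2.** Put $\bar\lambda_F(u)=\int k_F(u,y)\,dy$ and $Z_F=\int\bar\lambda_F\,du$. Under both hypotheses, draw the coefficients $\zeta$ from the prior proportional to $Z_F^n\,\mathbb P(d\zeta)$, and draw $G$ independently. Then draw $U_1,\dots,U_n$ independently with density $\lambda/\int\lambda$, and set $Y_j=f(U_j)$. Call the joint law $P_i$. On $\mathcal E$, the data form a sample from the model with parameter $\theta_i$ on a member of $\mathcal U$.

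*Step 1: removing the normalizer.* Put $V=\int\lambda/Z_F-1$. Given $\zeta$, Lemma 5 yields $\mathrm EV=O(n^{-2})$.

Split the integral over $O(h^{-d})$ cubes of side $h$. By (11), each contribution has range $O(h^{d+s})$. The contributions fall into a bounded number of classes, each consisting of independent variables. Hoeffding's lemma and Hölder's inequality give
$$\mathrm E(1+V)^{2n}\le\mathrm Ee^{2nV}\le\exp\{O(n^{-1}+n^2h^{d+2s})\}\to1 .$$
Jensen's inequality gives $\mathrm E(1+V)^n\ge1-o(1)$. Thus $(1+V)^n\to1$ in $L^2$, uniformly in $\zeta$. Consequently $P_i$ is within $o(1)$ in total variation of the finite measure
$$\tilde P_i=\frac{1}{\mathrm E_{\mathbb P}Z_F^n}\,\mathbb P(d\zeta)\Pr(dG)\prod_{j=1}^n\lambda(u_j)\,du_j .\tag{15}$$

*Step 2: the design.* Let $P_\circ$ be the law under which $\zeta$ has its prior and, given $\zeta$, the $U_j$ are i.i.d. with the bounded density $\bar\lambda_F/Z_F$. Put $C_0=2\sqrt{d_x}+3$. With probability $1-O(n^3h^{2d})$, no point has two others within distance $C_0h$. Joining points at distance at most $h$ then produces only singletons and pairs.

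For a pair $B=\{U_j,U_{j'}\}$ with $j<j'$, let $\ell_B$ be the largest dyadic $\ell\in[h,b]$ such that no third point lies within $C_0\ell$ of $U_j$. Select the coefficient at this scale whose grid point is nearest to $U_j$. The support of its bump contains no other observation.

Two given points form a pair with $\ell_B=\ell$ with probability $O(h^d\,n\ell^d)$. For $\ell<b$, this is because a third point must lie within $2C_0\ell$. For $\ell=b$, it follows from $nb^d\asymp1$. Put $r_B=(h/\ell_B)^s$. Since $d>4s$,
$$\mathrm E_\circ\sum_Br_B^4\lesssim n^3h^d\sum_\ell\ell^d(h/\ell)^{4s}\lesssim n^2h^d(h/b)^{4s}\lesssim\Lambda^{-9}.$$
Call the design *good* if it has no triple as above and $\sum_Br_B^4\le\Lambda^{-17/2}$. Its $P_\circ$-probability tends to one.

On good designs, the density of $(\zeta,U)$ under $\tilde P_i$ relative to $P_\circ$ factorizes over singletons and pairs. By Lemma 5 and (11), the respective factors are $1+O(n^{-2})$ and $1+O(n^{-2}+h^{2s})$. Since $h^{2s}\le r_B^4$, their product tends to one uniformly. The total mass of $\tilde P_i$ also tends to one. Both marginals of $(\zeta,U)$ therefore approach $P_\circ$ in total variation.

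*Step 3: the heights.* Condition on a good design and on all unselected coefficients. By (15), locality and the dependence range of $G$, the heights are independent across singletons and pairs. Their laws are the normalized measures in Lemmas 5 and 6.

Squared Hellinger distance is subadditive over products. The two conditional laws thus have squared Hellinger distance
$$O\Big(n\cdot n^{-2}+\Lambda^8\sum_Br_B^4\Big)=o(1).$$

The three steps show that the laws of the data under $P_0$ and $P_1$ have total variation distance $o(1)$. Conditioning the priors on $\mathcal E$ does not change this conclusion. By Le Cam's two-hypothesis argument, every estimator errs by at least $\delta|v|/2$ with probability at least $1/2-o(1)$ under one of the two priors. Since $\delta|v|/2\ge n^{-\gamma}\Lambda^{-11}$ for large $n$, the theorem follows. ∎
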